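# Contextual Recall after Two Gradient Steps: A Short Proof and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer performs *contextual recall* when it infers from a few examples which kind of stored fact is wanted, and retrieves that fact for a new subject. The main theorem of Vasudeva et al. (2026) states that two iterations of gradient descent, on a subset of the subjects, give a pretrained two-head attention model this ability on all subjects. We give a short, self-contained proof, in which both key-query updates follow from one averaging lemma and one conditional probability. The proof has explicit error terms and allows an imbalanced finetuning set. It also corrects the original statement. The weight formulas need a few additional terms, and perfect accuracy has a sharp threshold in the number of finetuning subjects.

## 1 Introduction

Pretrained transformers can be instructed by example. Given `[Lisbon, Portugal. Oslo, Norway. Lima, ]`, a model continues with `[Peru]`, although the prompt neither contains the answer nor names the relation.

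Vasudeva et al. (2026) study this ability in a one-layer model that already stores a table of facts. Their main theorem (Theorem 1, stated formally as Theorem 2 in their App. C.2) describes the weights after two finetuning iterations, and concludes that the model answers correctly for seen and held-out subjects. We ask:

> *How much does a proof of this theorem need to know about the finetuning distribution?*

The original proof, the only one we know, introduces a surrogate for each of three gradients. It controls the surrogates through two estimates of the softmax normalizer, and then evaluates their attribute, subject and position terms separately. Other analyses of finetuning for factual recall concern different models or tasks (see App. A).

**Contributions.** First, we show that very little is needed. When attention is uniform on a fixed set of positions, a key-query update is determined, up to a small error, by one number per position. Here those numbers follow from a single fact: given any one token, a demonstration shares the query's attribute with probability about $1/U$, where $U$ is the number of values per attribute type. Section 3 outlines the argument and App. B.1 gives it in full.

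Second, we correct the statement. The original formal version claims perfect accuracy when the number of finetuning subjects satisfies $M_{\rm ft}\gg U$, and **this is false without a further condition**. With $N_{\rm ft}$ demonstrations, the threshold is $M_{\rm ft}\approx U^2/N_{\rm ft}$. We prove the claim above the threshold and refute it below. The informal version, which takes $M_{\rm ft}$ sufficiently large, lies above the threshold. App. B.2 compares the two statements term by term.

## 2 Data Generation Process

The vocabulary contains a set $\mathcal S$ of $M$ subjects, disjoint attribute sets $\mathcal U_1,\dots,\mathcal U_L$ of size $U\ge2$ with union $\mathcal U$, relation tokens $\mathcal R=\{r_1,\dots,r_L\}$, grammar tokens and a separator. A subject $s$ has one attribute $a_s^\ell\in\mathcal U_\ell$ of each type, and $\mathcal A_s:=\{a_s^1,\dots,a_s^L\}$.

**ICL Sequences.** Let $m:=N_{\rm ft}+1\ge2$. A type $\ell$ and subjects $s_1,\dots,s_m$ define the sequence
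$$[s_1,\mathrm{sep},a^\ell_{s_1},\ \dots,\ s_{m-1},\mathrm{sep},a^\ell_{s_{m-1}},\ s_m,\mathrm{sep}],\qquad\text{with label } y=a^\ell_{s_m}.$$
Its length is $T=3m-1$. We write $I_S$ for the subject positions, $I_A$ for the attribute positions, and $q=T-1$ for the position of the query $s_m$.

**Finetuning Distribution.** Fix $\mathcal F\subset\mathcal S$ of size $M_{\rm ft}<M$. Draw $\ell$ uniformly from $[L]$ and $s_1,\dots,s_m$ uniformly from $\mathcal F$, all independently. Probabilities and expectations refer to this distribution unless stated otherwise. Let $\mu(u)$ be the fraction of subjects in $\mathcal F$ that have attribute $u$. The *imbalance* of $\mathcal F$ is
$$\delta:=\max_{u\in\mathcal U}|U\mu(u)-1|.$$

## 3 Mechanistic Analysis of Finetuning

The model, initialization and training schedule are those of Vasudeva et al. (2026).

**Model.** Let $h(v)$ be the one-hot embedding of token $v$, and let $h(A):=\sum_{v\in A}h(v)$ for a set $A$. Let $x_t$ be the embedding of the $t$-th token. Let $p_t$ be the one-hot encoding of the relative position $t-T$, in separate coordinates, and let $p_I:=\sum_{t\in I}p_t$. The attention weights of head $i\in\{\mathrm{subj},\mathrm{rel}\}$ and the model output are
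$$w^i_t\propto\exp\big((x_t+p_t)^\top W^i_{KQ}\,h(\mathrm{sep})\big),\qquad f=\sum_i W^i_{OV}\sum_{t=1}^T w^i_tx_t .$$
The token coordinates of $f$ are the logits, and the model predicts the token with the largest one. With $\pi$ the softmax of the logits, the loss is $-\mathbb E\log\pi_y$.

**Initialization.** Write $W^i_{KQ}=\beta\,k^i\,h(\mathrm{sep})^\top$. The pretrained weights are
$$
\begin{aligned}
k^{\rm subj}&=h(\mathcal S), & W^{\rm subj}_{OV}&=\sum_{s\in\mathcal S}\big(h(\mathcal A_s)-h(\mathcal U)\big)h(s)^\top,\\
k^{\rm rel}&=h(\mathcal R)+p, & W^{\rm rel}_{OV}&=\sum_\ell h(\mathcal U_\ell)\,h(r_\ell)^\top .
\end{aligned}
$$
Here $p$ is the sum of the encodings of the last $S+2$ positions, where $S$ is the pretraining grammar length. As in the original, we assume $T\le S+2$, so the relation head initially attends uniformly to an ICL sequence.

**Training Dynamics for Finetuning.** The first iteration takes simultaneous gradient steps on $W^{\rm subj}_{KQ}$, $W^{\rm rel}_{OV}$ and $W^{\rm rel}_{KQ}$, with positive step sizes $\beta\eta_1$, $\eta_2$ and $\beta\eta_3$. The step on $W^{\rm rel}_{OV}$ is projected so that the separator column stays fixed. The second iteration updates only $W^{\rm rel}_{KQ}$. Since every sequence ends in the separator, a key-query step changes only the vector $k^i$.

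**Theorem 1 (Informal).** *Fix $L$, $U$, $m$ and the step sizes, and let $M_{\rm ft}$ be large and $\delta$ small. After two iterations, the subject head attends to the query. The relation head attends to the attributes in the context and maps each to the sum of all attributes of its type. For large $\beta$, the model is correct on every ICL sequence, with seen or held-out subjects.*

*Proof Sketch.* All $M$ subject tokens have logits close to the largest, so each $\pi_v$ is $O(1/M)$. The *reward* of a position, meaning how much its value vector lowers the loss, is therefore essentially its contribution to the logit of $y$. A key-query step raises each position's score by its expected reward minus the average reward.

*Subject head.* Up to a common shift, the query has reward $1$ and the other subjects have expected reward $1/U$. The query wins.

*Relation head.* All rewards are zero in the first iteration, during which $W^{\rm rel}_{OV}$ learns attribute types and also memorizes the finetuning facts. In the second iteration, the rewards are proportional to $1$ at attributes, to
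$$\kappa:=\frac{U^2}{(m-1)M_{\rm ft}}$$
at the query, and to nearly $0$ elsewhere. The attributes win when $\kappa<1$. The two heads then select the query's attributes and the demonstrated type, and $y$ is the only token in both sets.

## 4 Discussion and Conclusion

Both heads learn by comparing expected rewards across positions, so one lemma covers both. The comparison also shows when finetuning fails. For $\kappa>1$, memorized facts are more useful to the relation head than the demonstrations, and it attends to the query. For a held-out query it then has nothing to retrieve. This concerns the two-iteration schedule only, and we do not analyze longer training.

## A Related Work

**Factual and Contextual Recall.** The closest work is Vasudeva et al. (2026). The mechanism is theirs, as are the observations that $\pi$ is negligible in the gradients and that the relation head's values must move before its keys. Retrieval by separate subject and relation heads appears earlier in Nichani et al. (2024). Ghosal et al. (2024) and Xu & Chen (2025) analyze finetuning for questions that identify the wanted fact explicitly. Huang et al. (2026) treat an in-context task in which relations share their answers, using an MLP memory and a supervised intermediate step.

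**Attention Gradients.** Bietti et al. (2023) derive attention weights from a few population gradient steps. The chain-rule identity (4) below is standard and is also used in the original proof. Its reading as reward minus average reward appears in Litman (2025) and Agarwal et al. (2025). Our simplification is to condition this identity on one token before taking expectations.

## B Analysis for the Attention-Only Model

### B.1 Optimization Dynamics for Finetuning

Define the error parameter and the rescaled step sizes
$$\varepsilon:=\frac U{M_{\rm ft}}+(1+\kappa)\frac{mL}M+\Big(1+\frac m{M_{\rm ft}}\Big)\delta,$$
$$\alpha:=\frac{\eta_1}m\Big(1-\frac1U\Big),\qquad\gamma:=\frac{\eta_2(m-1)}{LTU^2},\qquad\lambda:=\frac{\eta_3\gamma}T .$$
Let $\rho_t=1$ for $t\in I_A$, $\rho_q=\kappa$, and $\rho_t=0$ otherwise. The mean of the $\rho_t$ is $\bar\rho=(m-1+\kappa)/T$.

For vectors and matrices, $O(\cdot)$ is an entrywise bound. A scalar added to a vector is added to every entry, and $\odot$ is the entrywise product.

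**Theorem 2.** *Fix $B\ge1$. There are constants $c,C>0$ that, like all implied constants, depend only on $B$, such that the following holds. If $\varepsilon\le c$ and $\gamma(1+\kappa)\le B$, then for all sufficiently large $\beta$ the finetuned weights satisfy*
$$k^{\rm subj}=h(\mathcal S)+\alpha\Big(p_q-\tfrac1m\,p_{I_S}+O(\varepsilon)\Big),\tag{1}$$
$$W^{\rm rel}_{OV}=\sum_\ell h(\mathcal U_\ell)h(r_\ell)^\top+\gamma\Big(\sum_\ell h(\mathcal U_\ell)h(\mathcal U_\ell)^\top+\kappa\sum_{s\in\mathcal F}h(\mathcal A_s)h(s)^\top+O(\varepsilon)\Big),\tag{2}$$
$$k^{\rm rel}=h(\mathcal R)+p+\lambda\sum_{t=1}^T\big(\rho_t-\bar\rho+O(\varepsilon)\big)\odot(\mathbb Ex_t+p_t).\tag{3}$$
*If also $\kappa\le1-C\varepsilon$, then on every ICL sequence with subjects in $\mathcal S$, the logit of $y$ exceeds every other logit by at least $\frac12\min\{1,\gamma\}$.*

*Proof.* Each of $\delta$, $U/M$, $\kappa(m-1)/U$, $\kappa/M_{\rm ft}$ and $\kappa mL/M$ is at most $\varepsilon$.

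Let $e:=h(y)-\pi$, so $\|e\|_1\le2$. For a given head, define the rewards $R_t:=e^\top W_{OV}x_t$ and their average $\bar R:=\sum_tw_tR_t$. By the chain rule, the negative gradients in $W_{OV}$ and $W_{KQ}$ are $\mathbb E\sum_tw_t\,e\,x_t^\top$ and $G\,h(\mathrm{sep})^\top$, where
$$G:=\mathbb E\sum_tw_t(R_t-\bar R)(x_t+p_t).\tag{4}$$
A key-query step of size $\beta\eta$ thus adds $\eta G$ to $k$. We use the two helper lemmas that follow this proof.

**First Iteration.** The initial $W^{\rm rel}_{OV}$ vanishes on every token of an ICL sequence. Hence $k^{\rm rel}$ does not move, and Lemma B.2(i) gives $\pi_v\le1/M$.

**Subject Head.** As $\beta\to\infty$, the weights $w_t$ tend to the uniform distribution on $I_S$. Since $|R_t|\le2$, replacing them by this limit changes $G$ by $o(1)$, which the error in (1) absorbs.

At a position holding subject $s$,
$$R_t+e^\top h(\mathcal U)=\mathbb 1[a^\ell_s=y]-\pi(\mathcal A_s).$$
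By Lemma B.2(ii), Lemma B.1 applies with $I=I_S$, $b_q=1$, all other $b_t=1/U$, and $\xi=\delta/U+L/M$. Its coefficients are
$$b_t-\bar b=(1-1/U)\big(\mathbb 1[t=q]-1/m\big).$$
They sum to zero and $\mathbb Ex_t$ is the same for all $t\in I_S$, so only the positional part of the main term survives. The entries of $\sum_{t\in I_S}(\mathbb Ex_t+p_t)$ are at most $1+m/M_{\rm ft}$, and $\xi(1+m/M_{\rm ft})\le2\varepsilon$. This gives (1).

**Relation Head.** The column of $W^{\rm rel}_{OV}$ for a token $v\ne\mathrm{sep}$ increases by
$$\frac{\eta_2}T\sum_t\Pr[x_t=h(v)]\;\mathbb E[e\mid x_t=h(v)].$$

- An attribute $u\in\mathcal U_\ell$ occupies each of the $m-1$ attribute positions with probability $\mu(u)/L$. Given this event, $y$ has law $\mu$ on $\mathcal U_\ell$. The column increases by
$$\gamma\,U\mu(u)\big(h(\mathcal U_\ell)+O(\delta+U/M)\big)=\gamma\big(h(\mathcal U_\ell)+O(\varepsilon)\big).$$
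- A subject $s\in\mathcal F$ occupies each subject position with probability $1/M_{\rm ft}$. Given this event, $h(y)$ has mean $h(\mathcal A_s)/L$ if the position is $q$, and mean $O(1/(LU))$ otherwise. Since $\eta_2/(TM_{\rm ft})=\gamma\kappa L$, the column increases by
$$\gamma\kappa\Big(h(\mathcal A_s)+O\big(\tfrac{m-1}U+\tfrac{mL}M\big)\Big)=\gamma\big(\kappa\,h(\mathcal A_s)+O(\varepsilon)\big).$$

No other column changes. This gives (2).

**Second Iteration.** The relation head still attends uniformly. By (2), the entries of its output are at most $\gamma(1+\kappa+O(\varepsilon))=O(1)$ in absolute value, so Lemma B.2(i) gives $\pi_v=O(1/M)$. Thus $\pi(\mathcal U_\ell)$ and $\kappa\,\pi(\mathcal A_s)$ are $O(\varepsilon)$. Multiplying (2) by $e^\top$ now gives
$$R_t/\gamma=\begin{cases}1+O(\varepsilon)&\text{at an attribute,}\\ \kappa\,\mathbb 1[a^\ell_s=y]+O(\varepsilon)&\text{at a subject }s,\\ 0&\text{at a separator.}\end{cases}$$
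By Lemma B.2(ii) and $\kappa/U\le\varepsilon$, Lemma B.1 applies with $I=[T]$, $Z=0$, $b_t=\gamma\rho_t$ and $\xi=O(\gamma\varepsilon)$. This gives (3).

**Accuracy.** Take any ICL sequence with subjects in $\mathcal S$. The *score* of a position $t$ holding token $v$ is $(h(v)+p_t)^\top k$. By (1), the subject head scores the query above every other position by at least $\alpha(1-1/m-O(\varepsilon))\ge\alpha/3$.

By (3), the relation head's score is $1+\lambda\big(\rho_t-\bar\rho+O(\varepsilon)+\tau(v)\big)$, where
$$\tau(v)=\sum_{t'}\Pr[x_{t'}=h(v)]\,\big(\rho_{t'}-\bar\rho+O(\varepsilon)\big).\tag{5}$$
Since $\bar\rho\ge1/5$, the terms with $\rho_{t'}=0$ are nonpositive. Hence $\tau(\mathrm{sep})\le0$, and $\tau(s)\le\kappa/M_{\rm ft}\le\varepsilon$ for every subject $s$. If $\kappa\le1$, then $\bar\rho\le2/5$, so $\tau(u)\ge0$ for every attribute $u$. For $C$ large enough, every attribute position therefore beats every other position by at least $\lambda(1-\kappa-O(\varepsilon))\ge\lambda\varepsilon$.

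Neither gap bound depends on $\beta$. As $\beta\to\infty$, the subject head concentrates on $q$ and the relation head on $I_A$. However the latter divides its attention within $I_A$, (2) gives
$$f=h(\mathcal A_{s_m})-h(\mathcal U)+\gamma\,h(\mathcal U_\ell)+O(\gamma\varepsilon)+o(1).$$
The main term equals $\gamma$ at $y$, equals $\gamma-1$ on the rest of $\mathcal U_\ell$, and is at most $0$ elsewhere. Since $\gamma\le B\min\{1,\gamma\}$, the margin is at least $\frac12\min\{1,\gamma\}$ for small $c$ and large $\beta$. ∎

#### B.1.1 Helper Lemmas

**Lemma B.1 (Averaging).** *In (4), let $w$ be uniform on a fixed set $I$. Suppose that numbers $b_t$, with mean $\bar b$ over $I$, and a random variable $Z$ satisfy*
$$\big|\mathbb E[R_t-Z\mid x_{t'}]-b_t\big|\le\xi\quad\text{for all }t,t'\in I.$$
*Then*
$$G=\frac1{|I|}\sum_{t\in I}\big(b_t-\bar b+O(\xi)\big)\odot(\mathbb Ex_t+p_t).$$

*Proof.* The variable $Z$ cancels in $R_t-\bar R$, so $\mathbb E[R_t-\bar R\mid x_t]$ is within $2\xi$ of $b_t-\bar b$. Condition the $t$-th term of (4) on $x_t$, and use that $x_t+p_t$ has nonnegative entries. ∎

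**Lemma B.2.** *(i) If the entries of the relation head's output lie in $[-D,D]$, then $\pi_v\le\exp(2D)/M$ for all $v$.*

*(ii) For every $i<m$ and every $t$, the probability $\Pr[a^\ell_{s_i}=y\mid x_t]$ is within $\delta/U$ of $1/U$.*

*Proof.* (i) The subject head's output is nonpositive, and is zero on subject tokens. So every logit is at most $D$, and $M$ of them are at least $-D$.

(ii) The token $x_t$ is a function of $\ell$ and at most one $s_j$. Choose an index in $\{i,m\}$ other than $j$, and condition on $\ell$ and on the subjects with all other indices. The event $a^\ell_{s_i}=a^\ell_{s_m}$ then has probability $\mu(u)$ for some $u$. Averaging gives the claim. ∎

### B.2 Comparison with the Original Statement

**Conventions.** The original writes a column of $W^{\rm subj}_{OV}$ as a sum over the other subjects and evaluates it as $h(\mathcal A_s)-h(\mathcal U)$, the value we use. It places the factor $\beta$ in the key-query gradient rather than in the step size, which gives the same updates. Its constants are $\alpha_1=\alpha$, $\alpha_2=\gamma/(m-1)$ and $\alpha_3=(m-1)T\lambda$.

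**Hypotheses.** The original proof computes with exactly uniform attributes, that is, $\delta=0$. In that case, for bounded $\kappa$, our condition $\varepsilon\le c$ is its assumption that $M_{\rm ft}\gg U$ and $M\gg mL$. Its Lemma C.2 also assumes $\gamma(m-1+m\kappa)\le T$, which implies our step-size condition with $B=5$.

Theorem 2 also covers a randomly selected $\mathcal F$. Suppose, as the original does, that each attribute belongs to $M/U$ subjects. By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of a sample sum is no larger without replacement than with it. The multiplicative Chernoff bound and a union bound therefore give, over a uniformly random $\mathcal F$,
$$\Pr[\delta\ge\theta]\le2LU\exp\big(-\theta^2M_{\rm ft}/(3U)\big),\qquad0<\theta\le1.\tag{6}$$
With $L$, $U$, $m$ and the step sizes fixed, $\kappa$ and $\varepsilon$ tend to zero as $M_{\rm ft}\to\infty$ and $\delta\to0$. Hence Theorem 2 implies Theorem 1, and it does so with probability tending to one for random $\mathcal F$.

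**Weights.** Equation (2) is the original formula with an error bound. Equation (1) has the additional term $-p_{I_S}/m$. For $\delta=0$ and $\kappa\to0$, the main term of the update in (3) becomes
$$\frac{\alpha_3}T\left(\frac{2m}T\,\frac{h(\mathcal U)}{LU}+\frac{p_{I_A}}{m-1}-\frac{p_{[T]}}T-\frac mT\,\frac{h(\mathcal F)}{M_{\rm ft}}-\frac mT\,h(\mathrm{sep})\right).$$
The original rounds $m/T$ to $1/3$, and replaces $h(\mathcal F)/M_{\rm ft}$ by its average $h(\mathcal S)/M$. It omits the prefactor $1/T$, the separator term, and the initial vector $p$, which does not affect attention.

The added terms cannot be dropped. By (4), the token coordinates of any key-query update sum to zero, and so do its positional coordinates. The original relation update violates the first identity, and the original subject update violates the second.

**Accuracy.** The condition on $\kappa$ is sharp up to $O(\varepsilon)$.

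**Proposition 1.** *Assume $\varepsilon\le c$, $\gamma(1+\kappa)\le B$ and $\kappa\ge1+C\varepsilon$. On any ICL sequence with query $s_m\notin\mathcal F$, as $\beta\to\infty$,*
$$f\to h(\mathcal A_{s_m})-h(\mathcal U),$$
*which does not depend on $\ell$. If also $2\alpha<\lambda\varepsilon$ and some demonstrated attribute differs from $y$, the prediction is wrong for all large $\beta$.*

*Proof.* In (5), $\tau(s_m)=0$ because $s_m\notin\mathcal F$. For every attribute $u$,
$$\tau(u)\le(m-1)\mu(u)\le\frac{2(m-1)}U=\frac{2U}{\kappa M_{\rm ft}}\le2\varepsilon.$$
As before, $\tau\le\varepsilon$ on subjects and separators. So the relation head scores the query above every other position by at least $\lambda(\kappa-1-O(\varepsilon))\ge\lambda\varepsilon$. The column of $W^{\rm rel}_{OV}$ for $s_m$ is still zero, so this head's output is $O(T\exp(-\beta\lambda\varepsilon))$. The subject head concentrates on the query, which proves the limit.

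By (1), the subject head gives each subject position weight at least $\exp(-2\beta\alpha)/T$. If some demonstrated attribute differs from $y$, this head lowers the logit of $y$ by at least that amount and leaves the logits of subject tokens unchanged. For $2\alpha<\lambda\varepsilon$ and large $\beta$, the relation head cannot make up the difference. ∎

For a counterexample to the original formal statement, take $m=L=2$, $S\ge3$, $U$ even, and $M=U^2$ subjects, one for each pair of attributes. Let $\mathcal F$ be a random half of them, and choose $\eta_2$ so that $\gamma=1$. As $U\to\infty$, we have $M\gg mL$ and $M>M_{\rm ft}\gg U$. By (6), $\varepsilon\to0$ in probability, and every attribute is seen with probability tending to one. The original hypotheses thus hold. But $\kappa=2$, so Proposition 1 applies, and for small $\eta_1$ the model errs on held-out queries for all large $\beta$.
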